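\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mrat}{\textit{Min-AR}}

\title{\bfseries Best-item Learning in Random Utility Models\\ without Pairwise Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study PAC identification of the best of $n$ items when the learner plays subsets of $k$ items and sees only the winner of each play. Saha and Gopalan proved that their knockout algorithm does this in $O(\frac{n}{c^2\epsilon^2}\log\frac{k}{\delta})$ rounds, in any random utility model whose advantage ratios have sensitivity $c$. Their analysis estimates pairwise preferences from a random number of comparisons. We prove the same guarantee, for the same algorithm and under a weaker hypothesis, without estimating anything: one expectation, computed directly from the hypothesis, and Markov's inequality suffice. As a by-product, a small change to the algorithm lowers the bound to $O\big(\frac{n\log(2/\delta)+k\log k}{c^2\epsilon^2}\big)$, and we show that the term $k\log k$ is necessary.
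\end{abstract}

\section{Introduction}
\label{sec:intro}

In a random utility model (RUM), a chooser who is offered several items adds noise to the utility of each and takes the one that comes out highest. Gumbel noise gives the Plackett--Luce model, where the odds between two items do not depend on what else is offered. For other noise distributions the odds vary with the offered set, which complicates the search for the best item.

\citet{SG20} showed that a lower bound on these odds is enough. Their main result, Theorem~4 of that paper, states that the \emph{Sequential-Pairwise-Battle} algorithm (Seq-PB) finds an $\epsilon$-optimal item with probability $1-\delta$ in $O(\frac{n}{c^2\epsilon^2}\log\frac k\delta)$ rounds. Here $c$ measures how fast the odds grow with the utility gap. Seq-PB is a tournament that splits the items into groups of $k$ and promotes the most frequent winner of each group.

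The substance of their proof is the analysis of a single group, which treats it as a collection of duels. It introduces the probability that $i$ wins given that $i$ or $j$ wins. It converts the bound on the odds into an additive margin for this probability (their Lemma~9 and Corollary~10). It shows by pigeonhole that the empirical winner took part in many duels. It then applies Hoeffding's inequality to a ratio of win counts (their Lemma~11). The denominator of that ratio is random, so the last step needs a further argument, such as the coupling in \citet[Lemma~1]{SG19}.

{\bf Our contributions:} We remove all four steps. Let $w_i$ be the number of wins of item $i$, let $b$ be the best item of a group, and let $j$ be an item against which its odds are at least $1+4\eta$. Then
\[
(1+2\eta)^{w_j-w_b}
\]
is a product of independent factors, one per play, each with mean at most $1-2\eta^2/k$ when $\eta\le\frac18$. By Markov's inequality, $j$ rarely catches up with $b$. We keep the outer argument of \citet{SG20}, which adds up the losses and costs of the phases. The complete proof (Appendices~\ref{app:upsets}, \ref{app:main} and \ref{app:source}) takes about a page and quotes no concentration theorem. It applies to Seq-PB with its original constants, under a weaker hypothesis.

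The same computation bounds the expected \emph{number} of poor items that catch up with $b$. In a separate section, not needed for the main theorem, we use this to replace $n\log k$ by $k\log k$, and we prove that the latter term cannot be removed.

\textbf{Related Work:}
The closest work is \citet{SG20}, from which we take the problem, the advantage ratio and the algorithm. We know of no other proof of their theorem. Their tournament descends from \emph{Divide-and-Battle} for the Plackett--Luce model \citep{SG19}. Geometric accuracy schedules go back to Median Elimination \citep{EMM06}, and were used for pairwise knockout by \citet{FOPS17}. Keeping the better half of the candidates, as we do in Section~\ref{sec:k}, is also the idea of \citet{EMM06}. With it, \citet{SG19} removed the $\log k$ factor in the Plackett--Luce model when sets smaller than $k$ may be played.

Selecting the most probable cell of a multinomial distribution under a ratio condition is the problem of \citet{BEM59}. Our probabilistic tool is the exponential moment method of \citet{Chernoff52}. Its application to a difference of two multinomial counts is standard: see \citet[Appendix~C.1]{LZ16}, \citet{ACP24} and \citet[Appendix~E.1]{LL26}. We claim no novelty for the tool. Our observation is that the advantage ratio is exactly the input it needs, so that the pairwise layer of the analysis can be dropped.

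Other objectives have been studied under similar feedback. \citet{HBH21} identify a generalized Condorcet winner by a tournament based on the Dvoretzky--Kiefer--Wolfowitz inequality. \citet{AMM26} learn a ranking in log-concave RUMs, offering all items in each round and using empirical Bernstein bounds.

\textbf{Organization:} Sections~\ref{sec:prelims} and~\ref{sec:prob} fix the model and the objective. Section~\ref{sec:counts} states the one lemma we need, and Section~\ref{sec:wi} gives the algorithm and the main theorem. Section~\ref{sec:k} treats the dependence on $k$, and Section~\ref{sec:conclusion} concludes. The appendix contains every proof in full.

\section{Preliminaries}
\label{sec:prelims}

{\bf Notation.} The items form the set $[n]=\{1,\dots,n\}$, and $k$ is an integer with $2\le k\le n$. Item $i$ has an unknown real utility $\theta_i$, and $\Delta_{ij}=\theta_i-\theta_j$. The constants hidden by $O(\cdot)$ are absolute.

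\subsection{Choice Models and Random Utilities}

A \emph{choice model} assigns to each set $S$ of $k$ items a probability distribution $\Pr(\cdot|S)$ on $S$. It is an \emph{iid RUM} if $\Pr(i|S)$ is the probability that $i$ maximizes $\theta_j+\zeta_j$ over $j\in S$, where the $\zeta_j$ are independent and have a common density. Gumbel noise of scale $\sigma$ yields the Plackett--Luce model, in which $\Pr(i|S)$ is proportional to $e^{\theta_i/\sigma}$.

\section{Problem Setting}
\label{sec:prob}

\subsection{Feedback model}

In each round the learner plays a set $S$ of exactly $k$ items, chosen in the light of earlier rounds. It observes a winner, drawn afresh from $\Pr(\cdot|S)$.

\subsection{PAC Performance Objective}

Let $0<\epsilon\le\frac12$ and $0<\delta\le1$. Item $i$ is \emph{$\epsilon$-optimal} if $\theta_i>\max_j\theta_j-\epsilon$. An algorithm is \emph{$(\epsilon,\delta)$-PAC} on a class of models if, on each of them, it stops almost surely and returns an $\epsilon$-optimal item with probability at least $1-\delta$. Its \emph{sample complexity} is its expected number of rounds.

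\section{Connecting Advantage Ratios to Win Counts}
\label{sec:counts}

\citet{SG20} define the \emph{minimum advantage ratio} $\mrat(i,j)$ as the least value of $\Pr(i|S)/\Pr(j|S)$ over sets $S$ of size $k$ containing $i$ and $j$. We use the following lower bound on it, written without division.

\begin{defn}[Sensitivity]
\label{def:sens}
Let $c>0$. A choice model is \emph{$c$-sensitive} if
\begin{equation}
\label{eq:sens}
\Pr(i|S)\ \ge\ (1+4c\Delta_{ij})\Pr(j|S)
\qquad\text{whenever } |S|=k,\ \ i,j\in S,\ \ \Delta_{ij}\ge0 .
\end{equation}
\end{defn}

For example, the Plackett--Luce model of scale $\sigma$ is $\frac1{4\sigma}$-sensitive, since $e^x\ge1+x$.

\begin{restatable}[Expected number of upsets]{lem}{lemupsets}
\label{lem:upsets}
Let $0<\eta\le\frac18$. In a $c$-sensitive model, play a set $\cG$ of $k$ items $t$ times. Let $w_i$ be the number of wins of item $i$, and fix an item $b$ of highest utility in $\cG$. Call $j\in\cG$ an \emph{upset} if $\Delta_{bj}\ge\eta/c$ and $w_j\ge w_b$. Then the number $N$ of upsets satisfies
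\[
\E[N]\ \le\ k\,e^{-2\eta^2t/k}.
\]
\end{restatable}

Appendix~\ref{app:upsets} contains the proof.

\section{The guarantee for the winner feedback model}
\label{sec:wi}

\subsection{The \textit{Sequential-Pairwise-Battle} algorithm}

Algorithm~\ref{alg:pb} restates Algorithm~1 of \citet{SG20}, with the recursions for its parameters solved.\footnote{We make explicit that the padded set is the only group of the final phase, as in their analysis. The values of $\epsilon_\ell$ are those of their pseudocode. Their analysis uses values larger by a factor of $4/3$, and our proof covers that reading as well.}

\begin{algorithm}[ht]
\caption{Seq-PB \citep{SG20}}
\label{alg:pb}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $n$, $k$, $\epsilon$, $\delta$, $c$
\STATE {\bfseries Initialize:} $S_1\leftarrow[n]$, $\ell\leftarrow1$
\WHILE{$|S_\ell|>1$}
  \IF{$\ell=1$ or $|S_\ell|>k$}
    \STATE \emph{Regular phase:} $\epsilon_\ell\leftarrow\frac{c\epsilon}{8}(\frac34)^\ell$, $\delta_\ell\leftarrow\delta/2^{\ell+1}$
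    \STATE Form $\lfloor|S_\ell|/k\rfloor$ disjoint groups of $k$ items from $S_\ell$; the other items of $S_\ell$ sit out
  \ELSE
    \STATE \emph{Final phase:} $\epsilon_\ell\leftarrow\frac{3c\epsilon}{8}$, $\delta_\ell\leftarrow\delta/2$
    \STATE Form one group by padding $S_\ell$ with $k-|S_\ell|$ other items chosen at random
  \ENDIF
  \STATE Play each group $t_\ell=\big\lceil\frac{k}{2\epsilon_\ell^2}\ln\frac{k}{\delta_\ell}\big\rceil$ times and keep one item with the most wins
  \STATE $S_{\ell+1}\leftarrow$ the items that were kept or sat out; $\ell\leftarrow\ell+1$
\ENDWHILE
\STATE {\bfseries Output:} the item in $S_\ell$
\end{algorithmic}
\end{algorithm}

\noindent{\bf Key idea:} In each phase only the group of the best surviving item matters. If that group has no upset, the best surviving utility drops by less than $\epsilon_\ell/c$. The number of plays $t_\ell$ is just what makes the bound of Lemma~\ref{lem:upsets} at most $\delta_\ell$.

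\subsection{Correctness and Sample Complexity}

\begin{restatable}[Seq-PB on sensitive models]{thm}{thmmain}
\label{thm:main}
Let $c\epsilon\le\frac14$. Algorithm~\ref{alg:pb} is $(\epsilon,\delta)$-PAC on $c$-sensitive choice models, and it always stops within $O\big(\frac{n}{c^2\epsilon^2}\log\frac k\delta\big)$ rounds.
\end{restatable}

Appendix~\ref{app:main} contains the proof. The main theorem of \citet{SG20} is a special case, as we check in Appendix~\ref{app:source}.

\begin{restatable}[Theorem 4 of Saha and Gopalan]{cor}{corsource}
\label{cor:source}
Suppose that an iid RUM satisfies $\mrat(i,j)\ge1+\frac{4c\Delta_{ij}}{1-2c}$ for all pairs $i,j$, where $c>0$. Then Algorithm~\ref{alg:pb} with input $c$ is $(\epsilon,\delta)$-PAC, and its sample complexity is $O\big(\frac{n}{c^2\epsilon^2}\log\frac k\delta\big)$.
\end{restatable}

\begin{rem}
The proof also avoids two repairable slips in the original. Lemma~9 of \citet{SG20} deduces a pairwise margin of $\alpha/4$ from odds of $1+\alpha$, whereas the margin is $\alpha/(4+2\alpha)$. Their count of rounds takes the pool to shrink by a factor of $k$ in each phase, which overlooks the items that sit out. We use no margin, and our count includes those items.
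\end{rem}

\section{Results on the dependence on the subset size}
\label{sec:k}

\citet{SG20} leave a factor of $\log k$ between their upper and lower bounds. This section accounts for that factor.

\subsection{Algorithm: keeping half of each group}

Seq-PB pays $\log k$ in every phase because a single upset can spoil a group. If half of the group is kept, it takes $\lfloor k/2\rfloor$ upsets.

\begin{restatable}[Halving variant: Correctness and Sample Complexity]{thm}{thmhalf}
\label{thm:half}
Let $c\epsilon\le\frac14$. Change the regular phases of Algorithm~\ref{alg:pb} so that each group is played $\big\lceil\frac{k}{2\epsilon_\ell^2}\ln\frac{3}{\delta_\ell}\big\rceil$ times and its $\lfloor k/2\rfloor$ items with the most wins are kept. The resulting algorithm is $(\epsilon,\delta)$-PAC on $c$-sensitive choice models, and it always stops within
$O\big(\frac{n\log(2/\delta)+k\log k}{c^2\epsilon^2}\big)$ rounds.
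\end{restatable}

Appendix~\ref{app:half} contains the proof.

\subsection{Sample Complexity Lower Bound}

\begin{restatable}[Necessity of the term $k\log k$]{thm}{thmlower}
\label{thm:lower}
Let $n>4$, $c\epsilon\le\frac14$ and $\delta\le\frac14$. Every algorithm that is $(\epsilon,\delta)$-PAC on $c$-sensitive iid RUMs has sample complexity at least $\frac{k\ln(n/4)}{256c^2\epsilon^2}$ on one of them.
\end{restatable}

The proof, in Appendix~\ref{app:lower}, is a standard second-moment change of measure.

\begin{rem}
For $n=k$ the factor $\log k$ in Theorem~\ref{thm:main} is therefore unavoidable. Theorem~6 of \citet{SG20} gives the lower bound $\Omega\big(\frac{n}{c^2\epsilon^2}\ln\frac1{2.4\delta}\big)$ for $c$-sensitive iid RUMs. For $\delta\le\frac14$ and small $\epsilon$, the two lower bounds together match Theorem~\ref{thm:half} up to a constant factor.
\end{rem}

\section{Conclusion and Future Directions}
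\label{sec:conclusion}

A bound on the advantage ratio controls an exponential moment of the difference of two win counts, and this is all that the analysis of Seq-PB requires. We have treated winner feedback only, and have not revisited the extension to top-$m$ rankings in \citet{SG20}. It would be interesting to know whether plain counts can replace pairwise estimates there too, and what the exact dependence on $k$ is for that feedback.

\begin{thebibliography}{99}

\bibitem[Alovisetti et~al.(2026)]{AMM26}
D.~Alovisetti, M.~Mussi and A.~M. Metelli.
Learning a ranking from human feedback in log-concave random utility models.
arXiv:2610.07973, 2026.

\bibitem[Arnal et~al.(2024)]{ACP24}
C.~Arnal, V.~Cabannes and V.~Perchet.
Mode estimation with partial feedback.
arXiv:2402.13079, 2024.

\bibitem[Bechhofer et~al.(1959)]{BEM59}
R.~E. Bechhofer, S.~Elmaghraby and N.~Morse.
A single-sample multiple-decision procedure for selecting the multinomial event which has the highest probability.
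\emph{Annals of Mathematical Statistics}, 30:102--119, 1959.

\bibitem[Chernoff(1952)]{Chernoff52}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\emph{Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem[Even-Dar et~al.(2006)]{EMM06}
E.~Even-Dar, S.~Mannor and Y.~Mansour.
Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
\emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem[Falahatgar et~al.(2017)]{FOPS17}
M.~Falahatgar, A.~Orlitsky, V.~Pichapati and A.~T. Suresh.
Maximum selection and ranking under noisy comparisons.
In \emph{ICML}, 2017. arXiv:1705.05366.

\bibitem[Haddenhorst et~al.(2021)]{HBH21}
B.~Haddenhorst, V.~Bengs and E.~H\"ullermeier.
Identification of the generalized Condorcet winner in multi-dueling bandits.
In \emph{NeurIPS}, 2021.

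\bibitem[Li and Long(2026)]{LL26}
X.~Li and J.~Long.
Anytime-valid PAC-Bayes certificates for adaptive test-time scaling.
arXiv:2611.21241, 2026.

\bibitem[Lu and Zhou(2016)]{LZ16}
Y.~Lu and H.~H. Zhou.
Statistical and computational guarantees of Lloyd's algorithm and its variants.
arXiv:1612.02099, 2016.

\bibitem[Saha and Gopalan(2019)]{SG19}
A.~Saha and A.~Gopalan.
PAC battling bandits in the Plackett--Luce model.
In \emph{ALT}, PMLR 98:700--737, 2019. arXiv:1808.04008.

\bibitem[Saha and Gopalan(2020)]{SG20}
A.~Saha and A.~Gopalan.
Best-item learning in random utility models with subset choices.
In \emph{AISTATS}, 2020. arXiv:2002.07994.

\end{thebibliography}

\newpage
\appendix
\section*{\centering Supplementary for Best-item Learning in Random Utility Models without Pairwise Estimates}

\section{Appendix for Section \ref{sec:counts}}

\subsection{Proof of Lemma \ref{lem:upsets}}
\label{app:upsets}

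\lemupsets*

\begin{proof}
Write $p_i=\Pr(i|\cG)$. By \eqref{eq:sens}, $p_b$ is the largest of the $p_i$, so $p_b\ge1/k$. Fix $j\in\cG$ with $\Delta_{bj}\ge\eta/c$. By \eqref{eq:sens} again, $p_j\le p_b/(1+4\eta)$.

The variable $Z=(1+2\eta)^{w_j-w_b}$ is a product of $t$ independent positive factors, one per play. A factor equals $1+2\eta$ if $j$ wins, $(1+2\eta)^{-1}$ if $b$ wins, and $1$ otherwise. Its mean is
\[
1+2\eta\Big(p_j-\frac{p_b}{1+2\eta}\Big)
\ \le\ 1-\frac{4\eta^2p_b}{(1+2\eta)(1+4\eta)}
\ \le\ 1-\frac{2\eta^2}{k},
\]
since $(1+2\eta)(1+4\eta)\le\frac54\cdot\frac32<2$. Hence $\Pr(w_j\ge w_b)=\Pr(Z\ge1)\le\E[Z]\le e^{-2\eta^2t/k}$. Sum over the fewer than $k$ choices of $j$.
\end{proof}

\section{Appendix for Section \ref{sec:wi}}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\thmmain*

\begin{proof}
The pool sizes $n_\ell=|S_\ell|$ do not depend on the feedback, so neither does the schedule. Summing the geometric series and adding the final phase, if there is one, we have
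\begin{equation}
\label{eq:budget}
\epsilon_\ell\le\tfrac18,\qquad \textstyle\sum_\ell\epsilon_\ell\le c\epsilon,\qquad \sum_\ell\delta_\ell\le\delta .
\end{equation}

\emph{Correctness.} Let $M_\ell=\max_{i\in S_\ell}\theta_i$. We claim that, with probability at least $1-\delta_\ell$,
\begin{equation}
\label{eq:step}
M_{\ell+1}>M_\ell-\epsilon_\ell/c .
\end{equation}
Condition on the history up to the formation of the groups of phase $\ell$, and fix an item of $S_\ell$ with utility $M_\ell$. If it sits out, \eqref{eq:step} holds. Otherwise apply Lemma~\ref{lem:upsets} to its group with $\eta=\epsilon_\ell$ and $t=t_\ell$, which gives $\Pr(N\ge1)\le\E[N]\le\delta_\ell$. The kept item has at least as many wins as $b$. So when $N=0$ its utility exceeds $\theta_b-\epsilon_\ell/c\ge M_\ell-\epsilon_\ell/c$, which proves the claim.

By \eqref{eq:budget}, with probability at least $1-\delta$ inequality \eqref{eq:step} holds in every phase, and then the output has utility greater than $M_1-\epsilon$.

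\emph{Number of rounds.} The groups of a regular phase contain at least $\max(k,n_\ell-k)$ items, and at least half of these are discarded. Thus
\[
n_{\ell+1}\le n_\ell-k/2
\qquad\text{and}\qquad
n_{\ell+1}-k\le(n_\ell-k)/2 .
\]
The first inequality shows that the algorithm stops. Together they give $n_\ell\le n_{\ell-2}-k\le 8n/2^\ell$ for $\ell\ge3$, and the bound $n_\ell\le8n/2^\ell$ is trivial for $\ell\le2$.

Rounding up at most doubles a number larger than $1$, so $t_\ell\le k\epsilon_\ell^{-2}\ln(k/\delta_\ell)$. Since $k/\delta\ge2$, a regular phase has $\ln(k/\delta_\ell)\le(\ell+2)\ln(k/\delta)$. The regular phases therefore take at most
\[
\sum_{\ell\ \text{regular}}\frac{n_\ell}{k}\,t_\ell
\ \le\ \frac{512\,n}{c^2\epsilon^2}\,\ln\frac k\delta\ \sum_{\ell\ge1}(\ell+2)\Big(\frac89\Big)^{\ell}
\ =\ O\Big(\frac{n}{c^2\epsilon^2}\log\frac k\delta\Big)
\]
rounds. The final phase adds $O\big(\frac{k}{c^2\epsilon^2}\log\frac k\delta\big)$, and $k\le n$.
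\end{proof}

If every $\epsilon_\ell$ is multiplied by $4/3$, then \eqref{eq:budget} still holds and no $t_\ell$ increases, so the same proof applies.

\subsection{Proof of Corollary \ref{cor:source}}
\label{app:source}

\corsource*

\begin{proof}
The hypothesis presupposes $c<\frac12$.\footnote{It is undefined at $c=\frac12$. For $c>\frac12$ it would give $\Pr(i|S)>\Pr(j|S)$ for a pair with $\theta_i<\theta_j$, and such a pair exists because \citet{SG20} take the best item to be unique. This is impossible in an iid RUM: exchanging $\zeta_i$ and $\zeta_j$ turns every win of $i$ into a win of $j$.} Hence $\frac{4c}{1-2c}\ge4c$, so the model is $c$-sensitive. Also $c\epsilon\le\frac14$, because $\epsilon\le\frac12$. Theorem~\ref{thm:main} applies.
\end{proof}

\section{Appendix for Section \ref{sec:k}}

\subsection{Proof of Theorem \ref{thm:half}}
\label{app:half}

\thmhalf*

\begin{proof}
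We follow Appendix~\ref{app:main}. Suppose that \eqref{eq:step} fails in a regular phase. Then, in the group of the fixed item of utility $M_\ell$, item $b$ is discarded and all $\lfloor k/2\rfloor\ge k/3$ kept items are upsets. Lemma~\ref{lem:upsets} now gives $\E[N]\le k\delta_\ell/3$, so $\Pr(N\ge k/3)\le\delta_\ell$. The final phase is unchanged, and correctness follows as before.

At least half of each group is still discarded, so the algorithm stops and $n_\ell\le8n/2^\ell$. The sum over regular phases is the same as before, with $\ln\frac3\delta$ in place of $\ln\frac k\delta$. Adding the $O\big(\frac{k}{c^2\epsilon^2}\log\frac k\delta\big)$ rounds of the final phase gives the bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\thmlower*

\begin{proof}
For $a\in[n]$, let $P_a$ be the Plackett--Luce model of scale $\frac1{4c}$ with $\theta_a=\epsilon$ and all other utilities $0$. It is $c$-sensitive, and $a$ is its only $\epsilon$-optimal item. Item $a$ has weight $1+u$ and the others have weight $1$, where $u=e^{4c\epsilon}-1\le8c\epsilon$ because $4c\epsilon\le1$. Let $P_0$ be the model in which the winner is uniform on the played set.

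Under $P_0$, the likelihood ratio of $P_a$ to $P_0$ for one play of $S$ has second moment $k\sum_{i\in S}P_a(i|S)^2$. This equals $1$ if $a\notin S$. If $a\in S$, it equals
\[
\frac{k\big(k-1+(1+u)^2\big)}{(k+u)^2}=1+\frac{(k-1)u^2}{(k+u)^2}\le e^{u^2/k}.
\]

Let $T$ be the largest sample complexity of the algorithm on $P_1,\dots,P_n$. We may assume that $T$ is finite. Run the algorithm for exactly $R=\lfloor4T\rfloor$ rounds, interrupting it if necessary and playing a fixed set if it stops early. Let $E_a$ be the event that it has stopped by then with output $a$. By the PAC property and Markov's inequality, $P_a(E_a)\ge1-\delta-\frac14\ge\frac12$. The events $E_a$ are disjoint, so we can fix $a$ with $P_0(E_a)\le1/n$.

Let $L$ be the likelihood ratio of $P_a$ to $P_0$ for the whole run. The internal randomness of the algorithm has the same law in both models, so $L$ is the product of the $R$ one-play ratios. Conditioning on the past one round at a time gives $\E_0[L^2]\le e^{Ru^2/k}$. By the Cauchy--Schwarz inequality,
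\[
\frac14\le P_a(E_a)^2=\big(\E_0[L\,\mathbf 1_{E_a}]\big)^2\le\E_0[L^2]\,P_0(E_a)\le\frac{e^{Ru^2/k}}{n}.
\]
Hence $4T\ge R\ge\frac{k\ln(n/4)}{u^2}\ge\frac{k\ln(n/4)}{64c^2\epsilon^2}$.
\end{proof}

\end{document}
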